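\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Prediction Horizons for Control Barrier Functions:\\ The Sharp Exponent for the Kinematic Bicycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

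\begin{document}
\maketitle

\begin{abstract}
We determine how long the prediction horizon in the Control Barrier Function (CBF) construction of Wiltz, Tan and Dimarogonas must be for its running example, a forward-moving kinematic bicycle whose center of mass has to avoid obstacles. The obstacles lie in a fixed bounded arena, and safety values are truncated at the fixed margin of the target set. A horizon of order $\eps^{-2}$ always brings the constructed function within $\eps$ of its long-horizon limit. Our main result is that this exponent cannot be lowered once the radius of the arena exceeds an explicit threshold, which is the turning radius for slip angles up to $45^\circ$. For every $\gamma>0$ and all small $\eps$, we construct finitely many small circular obstacles and a state that can reach the target with clearance $\eps$, but is rejected for every horizon up to $\eps^{-2+\gamma}$. The horizon prescribed by the controllability assumption stays bounded in these scenes. Finally, we obtain the same exponent for the Hamilton-Jacobi safety value.
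\end{abstract}

\section{Introduction}

\emph{Control Barrier Functions} (CBF) certify that a state constraint can be satisfied for all times \cite{Wieland2007,Ames2019}. Under input constraints they are hard to write down, and a common remedy is to compute them from predicted trajectories. Both the cost and the conservatism of such a computation depend on the prediction horizon.

The question studied here is the following. Consider a constraint $h\geq0$ and a set $\calF$ of states that are known to be safe. Wiltz, Tan and Dimarogonas \cite{Wiltz2023} assign to each state the largest margin $H_T$ that a trajectory can keep over a horizon $T$ while visiting $\calF$. They require $T\geq\tau$, where $\tau$ is the time needed to reach $\calF$ when the constraint is ignored, and they show that the set $\{H_T\geq0\}$ grows with $T$. How large must $T$ be before a longer horizon can gain at most $\eps$?

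Finite predictions also underlie the extension \cite{Wiltz2025} of this construction, backup controllers \cite{Gurriet2018,Chen2021}, and barrier functions from Hamilton-Jacobi reachability \cite{Choi2021}. Rates of convergence are known for discrete-time linear systems with convex constraints. There, backward reachable sets approach the maximal control-invariant set exponentially fast under a controllability or an interior condition \cite{Cwikel1986,Liu2022}. These arguments rely on convexity, which obstacles destroy.

For vehicles among obstacles, the closest results come from motion planning. Reachability by paths of bounded curvature among polygons is decidable \cite{Fortune1991}, and finding a shortest such path is NP-hard \cite{Reif1998}. The hardness proof uses obstacles to store information in the configuration of the vehicle, an idea that we use as well. In \cite{Jean2001}, the complexity of following a given path with a nonholonomic robot is estimated in terms of its clearance. These works do not determine the worst-case horizon as a function of the margin, and we know of no published result that does so for the bicycle.

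In this paper, we answer the question for the bicycle model of \cite{Wiltz2023}, with values truncated at the margin $\delta$ of the target set. If the obstacles lie in a fixed disc whose radius exceeds an explicit threshold, the worst-case horizon is $\eps^{-2+o(1)}$. For comparison, a point that can move in any direction needs only time $O(\eps^{-1})$, because it never has to return to a square of side $\eps$. A planar maze therefore does not explain the exponent. Our scenes consist of many small discs in a thin annulus. They force the bicycle through the same passages again and again, while its position and heading act as the two digits of a counter.

Sec.~\ref{sec:prelim} recalls the model and the construction. Sec.~\ref{sec:bounds} proves the upper and the lower bound. Sec.~\ref{sec:hj} transfers both to Hamilton-Jacobi reachability, and Sec.~\ref{sec:conclusion} concludes.

\paragraph*{Notation} We write $e(\psi)=(\cos\psi,\sin\psi)$, and $e_1,e_2$ is the standard basis of $\bbR^2$. Pairs are treated as column vectors, and $\|\cdot\|$ is the Euclidean norm. All inputs are measurable functions, and $\sup\emptyset=-\infty$.

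\section{Preliminaries}
\label{sec:prelim}

\subsection{The Kinematic Bicycle}

The state $x=(p,\psi)$ consists of the center of mass $p\in\bbR^2$ and the heading $\psi\in\bbR/2\pi\mathbb{Z}$. The dynamics are
\begin{align}
\label{eq:bicycle}
\dot p=v\,e(\psi+\beta),\qquad \dot\psi=\frac{v}{\ell}\sin\beta,
\end{align}
with inputs $0<v_{\min}\leq v\leq v_{\max}$ and $|\beta|\leq\bar\beta$, where $0<\bar\beta<\pi/2$. This is the model of \cite[Example~1]{Wiltz2023}. The length $\ell>0$ is half the wheelbase, and the slip angle $\beta$ is related to the steering angle $\zeta$ by $\tan\beta=\frac12\tan\zeta$. The turning radius of $p$ is $r=\ell/\sin\bar\beta$.

\subsection{The Finite-Horizon Construction}

Let $h:\bbR^2\to\bbR$ be $1$-Lipschitz and fix $\delta>0$. As in \cite{Wiltz2023}, the target set is $\calF:=\{x\mid h(p)\geq\delta+2r\}$. From $\calF$, the vehicle can circle forever with $h\geq\delta$. With $h_\delta:=\min\{h,\delta\}$, define
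\begin{subequations}
\label{eq:H}
\begin{align}
H_T(x_0)&:=\sup_{v(\cdot),\beta(\cdot)}\;\min_{t\in[0,T]}h_\delta(p(t))\\
\text{s.t. }&\text{\eqref{eq:bicycle} holds a.e.},\quad x(0)=x_0,\\
\label{seq:visit}
&x(\vartheta)\in\calF\quad\text{for some }\vartheta\in[0,T].
\end{align}
\end{subequations}
This is the function of \cite{Wiltz2023}, truncated at $\delta$. Only values below $\delta$ are needed there, and the truncation does not change $\calS_T:=\{x\mid H_T(x)\geq0\}$. Since the vehicle can circle after time $\vartheta$, the function $H_T$ is nondecreasing in $T$. We denote its limit by $H_\infty$. We neither assume nor prove that $H_T$ is Lipschitz, which \cite{Wiltz2023} requires for the CBF property.

\section{Bounds on the Prediction Horizon}
\label{sec:bounds}

\subsection{Problem Setting}

The vehicle, the margin $\delta$ and the radius $D>0$ of the arena are fixed throughout.

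\begin{assumption}
\label{ass:h}
The function $h$ is $1$-Lipschitz, and $h(p)\geq\|p\|-D$ for all $p\in\bbR^2$.
\end{assumption}

A \emph{disc scene} is a function $h(p)=\min_i\|p-o_i\|-R$ with finitely many centers $o_i$. It satisfies Ass.~\ref{ass:h} if the discs lie in $\{\|p\|\leq D\}$. Under Ass.~\ref{ass:h}, driving straight leads to $\calF$ from every state. Hence the controllability assumption of \cite{Wiltz2023} holds, and the horizon prescribed there satisfies
\begin{align}
\label{eq:tau}
\tau\leq 2(D+\delta+2r)/v_{\max}.
\end{align}

\begin{definition}
The \emph{worst-case horizon} $T_H(\eps)$ is the infimum of all $T$ such that $H_T\geq H_\infty-\eps$ at all states and for all $h$ that satisfy Ass.~\ref{ass:h}.
\end{definition}

For the lower bounds, the vehicle needs room to circle.

\begin{assumption}
\label{ass:D}
$D>\rho_*:=\ell/\min\{\sin\bar\beta,\cos\bar\beta\}$.
\end{assumption}

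\begin{example}
If $\bar\beta\leq\pi/4$, then $\rho_*=r$. The vehicle simulated in \cite{Wiltz2023} has $\ell=1/2$ and $|\zeta|\leq\pi/9$, so $\rho_*\approx2.79$. The scenes constructed below can thus be placed in the space taken by the single obstacle of radius $5$ in that simulation.
\end{example}

\subsection{A Sufficient Horizon}

Let $q=p-\ell e(\psi)$ be the position of the rear axle. Then $\dot q=v\cos\beta\,e(\psi)$. In terms of the arc length $s$ of $q$, the dynamics are $dq/ds=e(\psi)$ and $|d\psi/ds|\leq1/r_0$, where $r_0=\ell\cot\bar\beta$. Arc length and time agree up to bounded factors. A \emph{path} is a trajectory parametrized by $s$. We call it \emph{confined} if $\|q\|\leq D':=D+\delta+2r+\ell$ along it. Under Ass.~\ref{ass:h}, a path that starts outside $\calF$ is confined until it first meets $\calF$. The distance of two states is the sum of their distances in $q$ and in $\psi$.

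We first show that a nearby state can be merged exactly into a long confined path, even if that path uses full steering. The device of inserting straight segments is known as grafting, see \cite{Saldanha2016}.

\begin{lemma}
\label{lem:merge}
There are constants $S,C_1\geq1$ with the following property. Let a confined path of length $S$ be given, and let $x'$ be within distance $a\leq1$ of its initial state. Then some path of length between $S$ and $S+C_1a$ leads from $x'$ to its final state, and keeps $p$ within distance $C_1a$ of the positions of the given path.
\end{lemma}

\begin{proof}
\emph{Step 1:} There are $S\geq1$ and $c>0$ such that, on each confined path of length $S$, the convex hull of the vectors $e(\psi(s))$ contains the disc of radius $c$ about the origin. Otherwise, for every integer $m\geq1$ there are a confined path of length $m$ and a unit vector $b_m$ with $b_m^\top e(\psi(s))\leq1/m$. By the Arzel\`a-Ascoli theorem, we obtain an infinite confined path and a unit vector $b$ with $b^\top e(\psi(s))\leq0$. This function is Lipschitz, and it is integrable because $b^\top q$ is bounded. Thus it tends to zero. By continuity, $e(\psi(s))$ converges to one of the two unit vectors orthogonal to $b$. Then $q$ is unbounded, a contradiction.

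\emph{Step 2:} From $x'$, turn until the heading equals the initial heading of the given path. This takes length at most $r_0a$ and leaves a position error $-d$ with $\|d\|\leq(1+r_0)a$. By Step~1, $d$ is a finite sum $\sum_i a_ie(\psi(s_i))$ with $a_i\geq0$ and $\sum_ia_i\leq\|d\|/c$. Now repeat the steering of the given path, and insert a straight segment of length $a_i$ at each $s_i$. Every state so obtained is a translate of a state of the given path by at most $(1+1/c)\|d\|$. At the end, the translation is zero.
\end{proof}

\begin{theorem}
\label{thm:upper}
There is a constant $C$, depending only on the vehicle, $D$ and $\delta$, such that $T_H(\eps)\leq C\eps^{-2}$ for all $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the set of states with $\|q\|\leq D'$ for which $q$ lies on a line of a fixed square grid of spacing $r_0/2$. A path of length $r_0$ advances by at least $r_0\sin1>r_0/\sqrt2$. So it meets $\Gamma$ if it is confined. The set $\Gamma$ is the product of a finite union of segments with a circle. We cover it by $N=O(\eps^{-2})$ closed cells of diameter at most $\eps/C_1$.

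On $\calF$ we have $H_T=H_\infty=\delta$. Let a path $x(\cdot)$ start outside $\calF$ and first meet $\calF$ at $s_f$. We build a new path in stages, each starting at some state $x(s)$, initially with $s=0$. If $s>s_f-S-r_0$, follow $x(\cdot)$ to its end. Otherwise, follow it until it enters a cell, which takes length at most $r_0$. Let $s'$ be the last parameter in $[0,s_f-S]$ at which $x(\cdot)$ lies in this cell. Move to $x(s'+S)$ by Lemma~\ref{lem:merge}, and start the next stage.

No cell is used twice. The new path therefore reaches $x(s_f)\in\calF$ within length $(N+1)(S+r_0+1)$. Its positions are within $\eps$ of those of $x(\cdot)$, so it loses at most $\eps$ in $h$.
\end{proof}

\subsection{Construction of a Feedback with Almost Closed Orbits}

We turn to the lower bound. The vehicle will circle in an annulus that is divided into \emph{guided} sectors, filled with narrow corridors, and short \emph{free} sectors without walls. In this subsection, we design a nominal feedback for which all orbits near a reference orbit close up to high order. In guided sectors it depends only on the position, so that corridors can enforce it. In free sectors it uses full steering, so that the vehicle can deviate to one side only. We choose these sides such that every deviation decreases one and the same quantity.

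Fix $\rho_0>\rho_*$ and let $\chi_0:=\arcsin(\ell/\rho_0)$. Then $0<\chi_0<\min\{\bar\beta,\pi/2-\bar\beta\}$. Write $p=\rho\,e(-\varphi)$, so that $\varphi$ is the clockwise polar angle, and set
\begin{gather*}
\chi:=\psi+\varphi+\pi/2,\qquad y:=\rho-\rho_0,\\
w:=y-\ell\int_{\chi_0}^{\chi}\frac{d\chi'}{\cos\chi'}.
\end{gather*}
Then $\dot\rho=v\sin(\chi+\beta)$ and $\rho\dot\varphi=v\cos(\chi+\beta)$. For $\chi$ near $\chi_0$, the angle $\varphi$ increases under every input. We take it as the independent variable and denote derivatives by primes. With $u:=\rho\tan(\chi+\beta)$, we find $\ell\chi'=\ell+u\cos\chi-\rho\sin\chi$. Hence $z=(y,w)$ satisfies
\begin{align}
\label{eq:normal}
y'=u,\qquad w'=f(z),\qquad g_-(z)\leq u\leq g_+(z),
\end{align}
where $f=(\rho\sin\chi-\ell)/\cos\chi$ and $g_\pm=\rho\tan(\chi\pm\bar\beta)$. We have $f(0)=0$. From $\partial_y\chi=-\partial_w\chi=\cos\chi/\ell$, it follows that
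\begin{gather}
\label{eq:signs}
\begin{gathered}
f_y=\frac{\rho}{\ell\cos\chi}>0,\qquad f_w=\frac{\ell\sin\chi-\rho}{\ell\cos\chi}<0,\\
\partial_wg_\pm<0,\qquad g_-<0<g_+
\end{gathered}
\end{gather}
on a small closed square $\calN$ about $z=0$, on which also $\rho>\ell$ and $|\chi|+\bar\beta<\pi/2$.

Fix an even integer $n\geq16$. Let $\Theta:=\pi/(4n)$ and $\varphi_k:=k\Theta$. For a width $\theta\in(0,\Theta/4)$, the guided sectors are
\[
G_k:=[\varphi_k-\Theta/2+\theta,\;\varphi_k+\Theta/2],
\]
and the free sectors are the closed intervals between them. Let $Q$ be the rotation of $\bbR^2$ by $\alpha:=\pi-\pi/(2n)$. Then $Q^{4n}=I$ and $Q^n(z_1,z_2)=(z_2,-z_1)$.

For a feedback $u=U(\varphi,z)$, let $\Phi_\varphi$ be the flow from angle $0$ to angle $\varphi$. We write $z^0(\varphi)=(y^0,w^0):=\Phi_\varphi(0)$ for the reference orbit and $A_\varphi$ for the Jacobian of $\Phi_\varphi$ at $0$.

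\begin{lemma}
\label{lem:feedback}
For all small $\theta$, there is a $\pi$-periodic feedback $U$, smooth in $z$ and piecewise smooth in $\varphi$, with the following properties.

(i) In each free sector, $U=g_+$ or $U=g_-$. In guided sectors, $U$ does not depend on $w$, and $U(\varphi,z^0)=O(\theta)$. Moreover, $z^0=O(\theta)$ everywhere, and $z^0=0$ on $[\varphi_k,\varphi_k+\Theta/2]$.

(ii) $A_{\varphi_k}=Q^k$, and for $t\in[0,\Theta/2]$,
\begin{align}
\label{eq:A}
A_{\varphi_k+t}=\begin{pmatrix}a_k(t)&0\\ d(t)\kappa_k(t)&d(t)\end{pmatrix}Q^k
\end{align}
with $a_k,d,\kappa_k'>0$, $\kappa_k(0)=0$ and $\kappa_k(\Theta/2)>8$.

(iii) For all $\varphi,\tilde\varphi$ in one free sector with $U=g_\pm$,
\[
\pm e_1^\top A_\varphi^{-1}e_1>0,\qquad e_1^\top A_{\tilde\varphi}A_\varphi^{-1}e_1>0.
\]

(iv) $\Phi_\pi(z)=z+O(\|z\|^{n+1})$ for each fixed $\theta$.
\end{lemma}

\begin{proof}
We build two versions of the feedback on $[0,\Theta]$, one for each sign, and then concatenate $4n$ of them.

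\emph{Step 1 (reference):} Start at $z=0$ and apply $u=0$, except in the free sector, where $u=g_\pm$. At angle $3\Theta/4$ the state is $O(\theta)$. The linearization of \eqref{eq:normal} at the origin is controllable because $f_y\neq0$. By the inverse function theorem, a smooth input of size $O(\theta)$ on $[3\Theta/4,\Theta]$ returns the state to $0$. This defines $z^0$ and its input $u^0$.

\emph{Step 2 (linear part):} On the two guided parts of $[0,\Theta]$, set $U=u^0+c(\varphi)(y-y^0)$. The transition matrix of the linearization over such a part $[t_0,t_1]$ has the form $L_i=\left(\begin{smallmatrix}a_i&0\\ b_i&d_i\end{smallmatrix}\right)$, $i=1,2$. With $a(t):=\exp\int_{t_0}^tc$, its entries are $a_i=a(t_1)$, $d_i=\exp\int_{t_0}^{t_1}f_w$ and
\[
b_i=\int_{t_0}^{t_1}a(t)\,f_y\,\exp\Big(\int_t^{t_1}f_w\Big)\,dt,
\]
where $f_y,f_w$ are evaluated along $z^0$. The function $a$ can be any smooth positive function with $a(t_0)=1$. Thus $a_i$ and $b_i$ can be given arbitrary positive values, while $d_i$ is fixed.

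Within the free sector, all transition matrices are $I+O(\theta)$, which gives the second inequality in (iii). The transition matrix $B$ of the whole sector has $B_{12}=\theta\,\partial_wg_\pm(0)+O(\theta^2)<0$. Choose
\begin{align*}
a_1&=\frac{|B_{12}|}{d_2\det B\,\sin\alpha},\qquad a_2=\frac{\sin\alpha}{|B_{12}|\,d_1},\\
b_1&=\frac{1}{\sin\alpha}\Big(\frac{B_{11}}{d_2\det B}-d_1\cos\alpha\Big),\\
b_2&=\frac{1}{|B_{12}|}\Big(d_2B_{22}-\frac{\cos\alpha}{d_1}\Big).
\end{align*}
These numbers are positive since $\cos\alpha<0$. The product $L_2BL_1$ has first row $(\cos\alpha,-\sin\alpha)$, last entry $\cos\alpha$ and determinant $1$. Hence $L_2BL_1=Q$ for both signs. This gives \eqref{eq:A}, with $d(t)=\exp(f_w(0)t)$, with $a_k(\cdot)$ the function $a$ of the first guided part, and with $\kappa_k(t)=f_y(0)\int_0^ta/d$. Moreover, $\kappa_k(\Theta/2)=b_1/d_1>\cot(\pi/(2n))>8$.

\emph{Step 3 (signs):} In the free sector that follows $G_k$, we have $A_\varphi^{-1}e_1=Q^{-k}L_1^{-1}(e_1+O(\theta))$. As $\theta\to0$, the entry $a_1$ tends to zero, and for both signs
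\[
\frac{b_1}{d_1}\to\kappa_*:=\frac{d_1^{-2}-\cos\alpha}{\sin\alpha}>\cot\frac{\pi}{2n}.
\]
Thus $a_1A_\varphi^{-1}e_1\to Q^{-k}(1,-\kappa_*)$ uniformly in the sector. The line spanned by $(1,-\kappa_*)$ makes an angle strictly between $0$ and $\pi/(2n)$ with the second axis, and $Q^{-k}$ rotates lines by a multiple of $\pi/(2n)$. So the first component of $Q^{-k}(1,-\kappa_*)$ is never zero. On $[\varphi_k,\varphi_{k+1}]$, we use the version with the sign of this component. Then (iii) holds for small $\theta$.

\emph{Step 4 (higher orders):} Suppose that $\Phi_\pi(z)=z+X(z)+O(\|z\|^{j+1})$, where $X$ is a homogeneous polynomial map of degree $j$ and $2\leq j\leq n$. Add a term $c_k(t)y^j$ to $U$ at the angles $\varphi_k+t$, $t\in[0,\Theta/2]$. This does not affect (i)--(iii) or the terms of lower degree. By \eqref{eq:A},
\begin{align}
\label{eq:Ainv}
A_{\varphi_k+t}^{-1}e_1=a_k(t)^{-1}Q^{-k}(1,-\kappa_k(t)).
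\end{align}
By variation of constants and $A_\pi=I$, the map $X$ changes by
\[
\sum_{k=0}^{4n-1}(e_1^\top Q^kz)^j\,Q^{-k}\!\int_0^{\Theta/2}\!c_k(t)\,a_k(t)^{j-1}(1,-\kappa_k(t))\,dt.
\]
Each integral can be made an arbitrary vector, because $\kappa_k$ is not constant. The linear forms $e_1^\top Q^kz$ with $0\leq k\leq j$ are pairwise non-proportional. By the Vandermonde determinant, their $j$-th powers span the homogeneous polynomials of degree $j$. Hence $X$ can be cancelled. Induction over $j=2,\dots,n$ proves (iv).
\end{proof}

\begin{remark}
Step~4 follows the order-by-order interpolation by shears in Anders\'en-Lempert theory \cite{Andersen1992,Forstneric1999}. The additional requirement here is that the maps be realized by a forward-moving vehicle under the sign condition (iii).
\end{remark}

\subsection{Construction of the Free Space}

Let $\calA=\{p\mid\rho_-<\|p\|<\rho_+\}$ be an annulus with $\rho_*<\rho_-<\rho_0<\rho_+$. We fix $\theta$ so small that the reference orbit lies in $\calA$ and in the interior of $\calN$, that $g_-<U<g_+$ along it in guided sectors, and that
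\begin{align}
\label{eq:thin}
|y^0|\leq c_0\Theta/10,\qquad c_0:=\tfrac12\rho_0\tan\chi_0 .
\end{align}
From now on the feedback is fixed. We call $[m\pi,(m+1)\pi]$ \emph{round} $m$, and $\nu:=u-U$ the \emph{deviation}. Near the reference orbit, all small deviations are admissible in guided sectors. In a free sector with $U=g_\pm$, every admissible deviation satisfies $\pm\nu\leq0$, and all small deviations of this sign are admissible.

\paragraph*{Coordinates} Let $\Psi(z):=(z_1,\,e_1^\top\Phi_{\pi/4}(z))$. Its Jacobian at $0$ is $I$, because $A_{\pi/4}=Q^n$. For $\varphi\in[m\pi,(m+1)\pi)$, define
\[
\xi:=\Psi\big(\Phi_{\varphi-m\pi}^{-1}(z)\big).
\]
Thus $y=\xi_1$ at $\varphi=m\pi$, and $y=\xi_2$ at $\varphi=m\pi+\pi/4$. Within a round,
\begin{align}
\label{eq:xi}
\xi'=\nu\,\big(A_\varphi^{-1}e_1+O(\|\xi\|)\big).
\end{align}
Between rounds, $\xi$ jumps by $O(\|\xi\|^{n+1})$ due to Lemma~\ref{lem:feedback}(iv). By Lemma~\ref{lem:feedback}(iii), there is $c>0$ such that, for small $\xi$ and every admissible input,
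\begin{align}
\label{eq:cone}
\xi_1'\leq-c\,\|\xi'\|\qquad\text{in all free sectors.}
\end{align}

\paragraph*{Corridors} The \emph{label} $\eta$ of a position $(\varphi,y)$ in $G_k$ is the value at $\varphi_k$ of the solution of $y'=U(\varphi,y)$ through this position. Near the reference orbit, $\partial_y\eta$ lies between positive constants. Along a trajectory, $\eta'=\nu\,\partial_y\eta$. At $\varphi=\varphi_k+t$ with $t\in[0,\Theta/2]$, we have $\partial_y\eta=1/a_k(t)+O(\|\xi\|)$. So \eqref{eq:Ainv} and \eqref{eq:xi} give
\begin{align}
\label{eq:xieta}
\xi'=\eta'\,\big(Q^{-k}(1,-\kappa_k(t))+O(\|\xi\|)\big).
\end{align}

For each $k$ modulo $4n$, choose two smooth functions of $t$ whose derivatives are supported in $(0,\Theta/2)$ and which vanish for $t\leq0$. The ramp $P_1$ increases from $0$ to $1$ and varies only where $\kappa_k\leq1$. Thus $\bar\kappa:=\int P_1'\kappa_k\in[0,1]$. The bump $P_2$ vanishes at $\Theta/2$ and satisfies $0\leq P_2\leq1/8$ and $\int P_2\kappa_k'=1$. It exists because $\kappa_k(\Theta/2)>8$. For $s\in\bbR^2$, let
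\[
P[s]:=s_1P_1+(s_2+\bar\kappa s_1)P_2 .
\]
Integration by parts gives $\int P[s]'\,(1,-\kappa_k)=s$. By \eqref{eq:xieta}, a motion with label $\eta=\text{const}+P[s]$ on $[\varphi_k,\varphi_k+\Theta/2]$ changes $\xi$ by
\begin{align}
\label{eq:shift}
Q^{-k}s+O(\|s\|\max\|\xi\|).
\end{align}
A \emph{corridor} in $G_k$ with center line $\bar\eta(\cdot)$ and half-width $W$ is the set of positions with $|\eta-\bar\eta(\varphi)|\leq W$.

\paragraph*{Scales} We first choose a large constant $K$ and then let $\sigma>0$ tend to zero. Set
\[
\mu:=\sigma^n,\qquad\Delta:=K^2\mu,
\]
and let $M$ be the largest odd integer with $M\leq\sigma/\Delta$. Constants in $O(\cdot)$ do not depend on $K$, $\sigma$ or the round. As long as $\|\xi\|=O(K\sigma)$ and $\|s\|=O(\Delta)$, both the error in \eqref{eq:shift} and the jumps of $\xi$ are $o(\mu)$ as $\sigma\to0$.

For integers $m$ and $i$, let $Y_m(i):=2i+\frac12(-1)^{i+m}$. Then $Y_m(i)-Y_{m-1}(i)=(-1)^{i+m}$ and
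\begin{align}
\label{eq:gaps}
Y_m(i+1)-Y_m(i)=\begin{cases}1&\text{if }i\equiv m\pmod 2,\\3&\text{otherwise.}\end{cases}
\end{align}
Let $J_m:=M$ for even $m$ and $J_m:=0$ for odd $m$.

\paragraph*{The free space} Fix a sign $\omega\in\{+1,-1\}$. The sign $+1$ is used for $H_T$, and the sign $-1$ in Sec.~\ref{sec:hj}. The set $\calW$ is the union of the following pieces.
\begin{itemize}
\item The guided sector that contains $m\pi$ has \emph{row corridors} $i=0,\dots,M$ of half-width $K\mu$. Their center lines are $\Delta\,(\omega Y_{m-1}(i)+P[s_{m,i}])$, where
\[
s_{m,i}:=\big(\omega(-1)^{i+m},\,(-1)^i\big).
\]
\item The guided sector that contains $m\pi+\pi/4$ has \emph{column corridors} $j=0,\dots,M$ of half-width $K\mu$. The center line is $\Delta j$ for $j\neq J_m$, and $\Delta\,(j+P[-\omega e_2])$ for $j=J_m$.
\item Every other guided sector has \emph{ordinary corridors} of half-width $\mu/4$. Their center lines are the integer multiples of $\mu$ in $[-K\sigma,K\sigma]$.
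\item Every free sector contains the band $|y-y^0|\leq K\sigma$.
\end{itemize}
The definition is $2\pi$-periodic, so $\calW$ is a compact subset of the plane. It lies in $\calA$ for small $\sigma$.

The corridors of each sector are disjoint for large $K$. Indeed, without the bumps, the row center lines are convex combinations of $\omega\Delta Y_{m-1}(i)$ and $\omega\Delta Y_m(i)$ with a common weight, and hence at least $\Delta$ apart. The same distance holds for the columns, and each bump has height at most $\Delta/4$.

By \eqref{eq:shift}, row corridor $i$ shifts $\xi$ by about $\Delta s_{m,i}$. In particular, it advances the column by $(-1)^i$. Since $Q^{-n}e_2=-e_1$, column corridor $J_m$ shifts $\xi$ by about $\omega\Delta e_1$. The intended motion thus sweeps through the columns, changes to the next row, and sweeps back. Let $x_0$ be the state with $\varphi=0$ and $\xi=\Delta(\omega Y_{-1}(0),0)$, which lies in row corridor $0$.

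\begin{lemma}
\label{lem:path}
For large $K$ and small $\sigma$, some trajectory from $x_0$ stays in $\calW$ for $0\leq\varphi\leq M^2\pi+\Theta/4$, keeps distance at least $c_1\mu$ from $\partial\calW$, and ends in row corridor $M$. Here $c_1\in(0,1]$ does not depend on $\sigma$.
\end{lemma}

\begin{proof}
Let $i_m:=\lfloor m/M\rfloor$, $j_{-1}:=0$ and $j_m:=j_{m-1}+(-1)^{i_m}$. In the last round of each row, we have $m\equiv i_m\pmod2$ because $M$ is odd, and $j_m=J_m$. In all other rounds, $0<j_m<M$. By \eqref{eq:gaps}, $Y_m(i_{m+1})-Y_m(i_m)$ therefore equals $1$ if $j_m=J_m$, and $0$ otherwise. We show by induction that the vehicle can begin each round $m\leq M^2$ with
\begin{align}
\label{eq:induction}
\xi=\Delta\big(\omega Y_{m-1}(i_m),\,j_{m-1}\big)+E,\quad\|E\|\leq C_2\mu,
\end{align}
where $C_2$ does not depend on $K$ or $\sigma$. For $m=0$, we have $E=0$.

On $[m\pi,m\pi+\Theta/2]$, follow the label $\xi_1(m\pi)+P[\Delta s_{m,i_m}-E]$. It differs from the center line of row $i_m$ by $E_1-P[E]=O(C_2\mu)$. By \eqref{eq:shift}, the vehicle leaves the sector with
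\[
\xi=\Delta\big(\omega Y_m(i_m),\,j_m\big)+o(\mu).
\]
For small $\sigma$ this error is at most $\mu$, so the old error $E$ has been removed.

In a free sector that precedes ordinary corridors, apply a constant deviation $\nu$ of the admissible sign. By the second inequality in Lemma~\ref{lem:feedback}(iii), the derivative of the final value of $y$ with respect to $\nu$ is bounded below by a positive constant. Hence some $\nu=O(\mu)$ makes the final label a multiple of $\mu$. This changes $\xi$ by $O(\mu)$. The vehicle then follows the center line with $\nu=0$.

In the two remaining free sectors of the round, use $\nu=0$. The label in the column sector is then $\xi_2=\Delta j_m+O(\mu)$, and the vehicle keeps this offset from the center line of column $j_m$. This adds $\omega\Delta e_1+o(\mu)$ to $\xi$ if $j_m=J_m$, and nothing otherwise. In the first part of the next row sector, use $\nu=0$. There the label equals $\xi_1((m+1)\pi)$.

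We have collected a bounded number of errors of size $O(\mu)$, with constants independent of $C_2$ and $K$. Their sum defines $C_2$, and \eqref{eq:induction} follows for $m+1$. All deviations used are $O(\Delta)$, so they are admissible, and $\|\xi\|=O(\sigma)$ throughout.

For large $K$, the ordinary corridors that we used exist, and the trajectory stays in the middle half of every corridor and band. This remains true if we extend it backwards with $\nu=0$ to $\varphi=-\Theta/4$, and forwards to $M^2\pi+\Theta/2$. Hence $\calW$ contains a radial segment of length proportional to $\mu$ centered at each of its positions. Since $|y'|$ is bounded, the bound on the distance follows.
\end{proof}

Next, we show that arbitrary inputs cannot speed up this motion by more than a constant factor if $\omega=+1$, and cannot prolong it forever if $\omega=-1$.

\begin{lemma}
\label{lem:noshortcut}
For large $K$ and small $\sigma$, the following holds.

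(a) Let $\omega=+1$. If a trajectory from $x_0$ stays in $\calW$ up to $\varphi=m\pi$ and is then in row corridor $M$, then $m\geq c_2M^2$. Here $c_2>0$ does not depend on $\sigma$.

(b) Let $\omega=-1$. No trajectory from $x_0$ stays in $\calW$ for all times.
\end{lemma}

\begin{proof}
\emph{Step 1 (a priori bound):} In $\calW$ we have $|y-y^0|=O(K\sigma)$. While $z\in\calN$, the mean value theorem gives
\[
(w-w^0)'=\bar f_y\,(y-y^0)+\bar f_w\,(w-w^0).
\]
By \eqref{eq:signs}, $\bar f_y$ is bounded and $\bar f_w$ is at most a negative constant. Thus $|w-w^0|=O(K\sigma)$, uniformly in time. So the trajectory stays in $\calN$ with $\|\xi\|=O(K\sigma)$, and $\dot\varphi$ is bounded below by a positive constant.

\emph{Step 2 (one round):} In each guided sector, the trajectory stays in a single corridor. Let $i_m$ and $j_m$ be its row and column corridors at the angles $m\pi$ and $m\pi+\pi/4$. Let $\mathbf 1_m$ equal $1$ if $j_m=J_m$, and $0$ otherwise.

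Split each $G_k$ at $\varphi_k$. On either part, compare the trajectory with the solution of $w'=f(z)$ that has the same initial $w$ and whose position follows the center line. The values of $y$ differ by $O(K\mu)$. By Gr\"onwall's inequality, so do those of $w$ and $\xi$. Up to $O(K\mu)$, the change of $\xi$ is therefore $\Delta s_{m,i_m}$ in the row sector, $\omega\Delta\mathbf 1_me_1$ in the column sector, and zero in the other guided sectors. Both shifts take place in the part after $\varphi_k$.

Let $\lambda_m$ be the total decrease of $\xi_1$ in the free sectors of round $m$. By \eqref{eq:cone}, $\lambda_m\geq0$, and the total variation of $\xi$ in these sectors is $O(\lambda_m)$. At $\varphi=m\pi$, we have $\xi_1=\omega\Delta Y_{m-1}(i_m)+O(K\mu)$. Comparing this with the value at $(m+1)\pi$ and dividing by $\Delta$ gives
\begin{align}
\label{eq:row}
l_m&:=\omega\big(Y_m(i_m)+\mathbf 1_m-Y_m(i_{m+1})\big)\\
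&\phantom{:}=\lambda_m/\Delta+O(1/K).\nonumber
\end{align}
As $l_m$ is an integer, $l_m\geq0$ for large $K$. Likewise, $\xi_2=\Delta j_m+O(K\mu)$ at $\varphi=m\pi+\pi/4$. For $m\geq1$, this yields
\[
j_m-j_{m-1}-(-1)^{i_m}=O(l_{m-1}+l_m+1/K).
\]
The left-hand side is an integer, so it vanishes if $l_{m-1}=l_m=0$. Hence, for a constant $C_3$,
\begin{align}
\label{eq:column}
|j_m-j_{m-1}-(-1)^{i_m}|\leq C_3\,(l_{m-1}+l_m).
\end{align}

\emph{Step 3 (part (a)):} Call round $m$ a \emph{climb} if $i_{m+1}>i_m$. By \eqref{eq:gaps}, \eqref{eq:row} and $l_m\geq0$, every climb satisfies
\begin{align}
\label{eq:climb}
i_{m+1}=i_m+1,\quad m\equiv i_m\!\!\!\pmod 2,\quad j_m=J_m.
\end{align}
Moreover, $l_m\leq1$ whenever $i_{m+1}\geq i_m$.

Fix $i\in\{1,\dots,M-1\}$. Let $m_2$ be the first round with $i_{m_2+1}>i$, and let $m_1$ be the last round before $m_2$ with $i_{m_1}<i$. Then $i_m=i$ for $m_1<m\leq m_2$. The rounds $m_1$ and $m_2$ are climbs from the rows $i-1$ and $i$. By \eqref{eq:climb}, they have opposite parity, so $|j_{m_2}-j_{m_1}|=M$. Since $l_m\leq1$ for $m_1\leq m\leq m_2$, \eqref{eq:column} gives
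\[
M\leq(1+2C_3)(m_2-m_1).
\]
Thus at least $M/(1+2C_3)$ rounds begin in each of $M-1$ different rows, which proves (a).

\emph{Step 4 (part (b)):} Suppose that a trajectory stays in $\calW$ forever. Now $l_m\geq0$ reads $Y_m(i_{m+1})\geq Y_m(i_m)+\mathbf 1_m$. So $i_m$ is nondecreasing, and hence eventually constant. From then on, $\mathbf 1_m=0$ and $l_m=0$. By \eqref{eq:column}, $j_m$ eventually changes by the same nonzero amount in every round. This contradicts $0\leq j_m\leq M$.
\end{proof}

\subsection{A Necessary Horizon}

It remains to build the boundary of $\calW$ from discs and to provide an exit.

\begin{proposition}
\label{prop:scenes}
Let $\gamma>0$ and let $\calA$ be an annulus with radii $\rho_*<\rho_-<\rho_+$. For all small $\eps>0$ and each sign $\omega$, there are a state $x_0$ and a disc scene $h$ with radius $R=2\eps$ such that $h\geq\eps$ outside $\calA$. With $T_\eps:=\eps^{-2+\gamma}$, the trajectories from $x_0$ have the following properties.

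(a) If $\omega=+1$, one of them tends to infinity while keeping $h\geq\eps$ and $\|p\|>\rho_-$. Each one that keeps $h>-\eps$ on $[0,T]$, where $T\leq T_\eps$, stays in $\calA\cap\{h<\delta\}$ on $[0,T]$.

(b) If $\omega=-1$, one of them stays in $\calA\cap\{h\geq\eps\}$ on $[0,T_\eps]$. Each one eventually reaches $\{h\leq-\eps\}$.
\end{proposition}

\begin{proof}
Choose an even $n\geq16$ with $2/n<\gamma$. Fix the feedback and $K$ as above, and determine $\sigma$ by $3\eps=c_1\mu$.

\emph{Step 1 (exit):} For $\omega=+1$, continue the trajectory of Lemma~\ref{lem:path} with $\beta=0$ along a ray. On the ray, $\chi$ increases from $\chi_0+O(\sigma)$, so $y'\geq c_0$. By \eqref{eq:thin}, its points with $\varphi\geq M^2\pi+3\Theta/8$ are farther than $\mu$ from $\calW$. For $\varphi\in[M^2\pi,M^2\pi+\Theta/2]$, the corridors are bounded by graphs $y(\varphi)$ of slope $O(\sigma)$. The ray is steeper, and it starts above the rows $0,\dots,M-1$ by at least a constant multiple of $\Delta=K^2\mu$. For large $K$, all points of $\calW$ within distance $\mu$ of the ray therefore lie in row corridor $M$, after the angle $M^2\pi$.

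We call the points of $\partial\calW$ at distance less than $\mu$ from the ray the \emph{door}, and the rest of $\partial\calW$ the \emph{wall}. For $\omega=-1$, the wall is all of $\partial\calW$.

\emph{Step 2 (discs):} Place discs of radius $2\eps$ at a maximal $\eps$-separated subset of the wall. Then $h\leq-\eps$ on the wall, and $h\geq\eps$ at distance at least $3\eps$ from it. The latter applies to the trajectory of Lemma~\ref{lem:path}, to the ray and, for small $\sigma$, to all points outside $\calA$. On each radial half-line, the innermost point of $\calW$ belongs to the wall. Hence $h\leq O(K\sigma)<\delta$ on $\calW$.

\emph{Step 3 (time):} Each round takes time at least $\pi\ell/v_{\max}$. Moreover, $M^2$ is at least a positive multiple of $\sigma^{2-2n}$, and thus of $\eps^{-2+2/n}$. For small $\eps$, both $M^2$ and $c_2M^2$ rounds therefore take longer than $T_\eps$. A trajectory with $h>-\eps$ can leave $\calW$ only through the door. Now (a) and (b) follow from Lemmas~\ref{lem:path} and~\ref{lem:noshortcut}.
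\end{proof}

\begin{theorem}
\label{thm:lower}
Let Ass.~\ref{ass:D} hold and let $\gamma>0$. For all small $\eps>0$, there are a disc scene that satisfies Ass.~\ref{ass:h} and a state $x_0$ with
\[
H_\infty(x_0)\geq\eps,\qquad H_T(x_0)\leq-\eps\quad\forall\,T\leq\eps^{-2+\gamma}.
\]
Consequently, $T_H(\eps)=\eps^{-2+o(1)}$ as $\eps\to0$.
\end{theorem}

\begin{proof}
Apply Prop.~\ref{prop:scenes}(a) with $\rho_+<D$ and $\eps\leq\delta$. The discs lie in $\calA$, so Ass.~\ref{ass:h} holds. The escaping trajectory reaches $\calF$, which gives $H_\infty(x_0)\geq\eps$. A trajectory that reaches $\calF$ within time $T\leq T_\eps$ leaves $\{h<\delta\}$, so it meets $\{h\leq-\eps\}$. The last claim follows together with Thm.~\ref{thm:upper}.
\end{proof}

\begin{remark}
The bound $H_T(x_0)\leq-\eps$ uses only that $\calF\subseteq\{h\geq\delta\}$. It thus holds for every target set that \cite[Ass.~1]{Wiltz2023} admits with the given $\delta$, including the largest one. More generally, any method that certifies a state by a safe trajectory into such a set needs a horizon above $\eps^{-2+\gamma}$ to accept the viable state $x_0$. This covers \cite{Wiltz2025}, as well as \cite{Gurriet2018,Chen2021} with a backup set in $\{h\geq\delta\}$. By \eqref{eq:tau}, the time $\tau$ gives no indication of this.
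\end{remark}

\begin{remark}
The scenes use up to $O(\eps^{-2})$ discs of radius $2\eps$, and the constants deteriorate as $\gamma\to0$. We make no claim about a few large obstacles. The proof also uses that the constrained point lies ahead of the rear axle, so the lower bound does not cover the Dubins car.
\end{remark}

\section{Relation to Hamilton-Jacobi Reachability}
\label{sec:hj}

Dropping the constraint \eqref{seq:visit} gives the undiscounted safety value of Hamilton-Jacobi reachability, see e.g.~\cite{Choi2021}. Truncated at $\delta$, it is
\[
V_T(x_0):=\sup_{v(\cdot),\beta(\cdot)}\;\inf_{0\leq t<T}h_\delta(p(t)),\qquad T\in(0,\infty].
\]
We have $H_T\leq H_\infty\leq V_\infty\leq V_T$. A short horizon thus makes $H_T$ reject safe states, whereas it makes $V_T$ accept unsafe ones. The two limits need not coincide, since a viable state may be cut off from $\calF$. Nevertheless, they are approached with the same worst-case exponent.

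\begin{theorem}
\label{thm:hj}
(a) There is a constant $C$, depending only on the vehicle, $D$ and $\delta$, such that $V_T\leq V_\infty+\eps$ whenever Ass.~\ref{ass:h} holds, $\eps\in(0,1]$ and $T\geq C\eps^{-2}$.

(b) Let Ass.~\ref{ass:D} hold and let $\gamma>0$. For all small $\eps>0$, there are a disc scene that satisfies Ass.~\ref{ass:h} and a state $x_0$ with
\[
V_\infty(x_0)\leq-\eps,\qquad V_T(x_0)\geq\eps\quad\forall\,T\leq\eps^{-2+\gamma}.
\]
\end{theorem}

\begin{proof}
Part (b) follows from Prop.~\ref{prop:scenes}(b) with $\rho_+<D$. For (a), consider any trajectory on $[0,T]$. If it meets $\calF$, it can circle from there forever without a loss in $h_\delta$. Otherwise it is confined. Take the $N$ cells from the proof of Thm.~\ref{thm:upper}. For large $C$, the path has length at least $(N+1)(S+r_0)$. It then lies in $\Gamma$ at parameters $s_0,\dots,s_N$ with $s_{i+1}\geq s_i+S$. Two of these states, say at $s_i<s_j$, share a cell. Follow the path up to $s_j$, move to its state at $s_i+S$ by Lemma~\ref{lem:merge}, follow it again up to $s_j$, and repeat. This gives an infinite trajectory that loses at most $\eps$ in $h$.
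\end{proof}

So far, the scene has depended on $\eps$. If general Lipschitz constraints are admitted, a single one attains the exponent.

\begin{corollary}
Let Ass.~\ref{ass:D} hold. There is a function $h$ that satisfies Ass.~\ref{ass:h} such that both errors $\mathcal E(T)=\sup_x(H_\infty-H_T)$ and $\mathcal E(T)=\sup_x(V_T-V_\infty)$ obey
\[
\limsup_{T\to\infty}\frac{\log\mathcal E(T)}{\log T}=-\frac12 .
\]
\end{corollary}

\begin{proof}
Thm.~\ref{thm:upper} and Thm.~\ref{thm:hj}(a) give the upper bound. For the lower bound, choose annuli $\calA_1,\calA_2,\dots$ with disjoint closures and decreasing radii in $(\rho_*,D)$. Let $h_0$ be the radial function that vanishes at radius $\rho_*$ and has slope $0$ on these annuli, slope $\min\{1,\delta/D\}$ at the other radii below $D$, and slope $1$ beyond $D$. Its values $t_k$ on $\calA_k$ lie in $(0,\delta)$ and decrease strictly.

Apply Prop.~\ref{prop:scenes} to $\calA_k$ with $\gamma=1/k$, $\omega=(-1)^k$ and some $\eps_k\leq(t_k-t_{k+1})/3$. This gives scenes $h_k$, states $x_k$ and times $T_k=\eps_k^{-2+1/k}\to\infty$. Set
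\[
h:=h_0+\sum_{k\geq1}\min\{h_k-\eps_k,\,0\}.
\]
The $k$-th summand is $1$-Lipschitz, takes values in $[-3\eps_k,0]$, and vanishes outside $\calA_k$. Since $h_0$ is constant on $\calA_k$, the function $h$ is $1$-Lipschitz. It is positive on the annuli, so it satisfies Ass.~\ref{ass:h}. Moreover, $h\geq t_k$ at all radii beyond $\calA_k$, and $h<\delta$ on $\calA_k$. Within $\calA_k$, we have $h=t_k$ where $h_k\geq\eps_k$, and $h\leq t_k-2\eps_k$ where $h_k\leq-\eps_k$.

By Prop.~\ref{prop:scenes}, $H_\infty(x_k)-H_{T_k}(x_k)\geq2\eps_k$ for even $k$, and $V_{T_k}(x_k)-V_\infty(x_k)\geq2\eps_k$ for odd $k$. Finally, $\log\eps_k/\log T_k\to-1/2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We considered the kinematic bicycle with a Lipschitz constraint on its center of mass, obstacles in a fixed arena of radius above $\rho_*$, and values truncated at a fixed margin. In this setting, the worst-case horizon for accuracy $\eps$ is $\eps^{-2+o(1)}$, both for the construction of \cite{Wiltz2023} and for the Hamilton-Jacobi safety value. The error thus always decays at least like $T^{-1/2}$, and no better exponent can be guaranteed, although the time needed to reach the target without the constraint is bounded. We leave open whether the term $o(1)$ can be removed.

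\end{document}
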